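\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\X{\mathcal X}
\def\Ht{\mathcal H_\tau}
\def\E{\mathrm E}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Learning from Synthetic Anomalies:\\ An Elementary Proof of the Excess Risk Bound for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no real anomalies are available, a detector can be trained to tell normal data from synthetic data. Zhou, Lau, Chen, Lee and Huo proved a fast excess risk bound for a ReLU network trained in this way with the hinge loss. We give a short proof of their theorem that imports no result from learning theory or from the approximation theory of networks. Away from its boundary, the normal region is a union of polynomial superlevel sets, and a small network recognizes this union. One exponential moment then compares the trained network directly with this one. The argument covers every dimension, smoothness and noise exponent in the original theorem, for the same architecture and estimator. It also shows that the dependence on the larger of the two sample sizes can be removed.
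\end{abstract}

\section{Introduction}
Anomaly detection asks for a description of normal behavior, often from normal examples alone. In network intrusion detection, for instance, the attacks that matter most have not yet been recorded. One remedy is to draw artificial points from a reference distribution, call them anomalies, and train a classifier. \citet{steinwart2005} showed that this procedure estimates a level set of the density of the normal data.

\citet{zhou2024} established a convergence rate for the procedure when the classifier is a sparse ReLU network. Their proof splits the excess hinge risk into one approximation error and two estimation errors. The first is handled by the approximation theorem of \citet{schmidt2020}. The other two require a variance bound, several applications of Bernstein's inequality and a uniform inequality of ratio type. A comparison theorem then leads back to the misclassification error.

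We replace both halves of this argument. For approximation, only the sign of the target matters. We lower each local Taylor polynomial until it lies below the target on the whole cube, and then ask whether any of them is positive. A sum of ReLU units answers this question, so the polynomials need not be glued together. For estimation, we use the resulting network as the only point of comparison. It equals the Bayes classifier outside a thin strip, and one pointwise inequality charges all errors to that strip.

Sections~\ref{sec:problem} and~\ref{sec:method} describe the model and the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} compares the two proofs, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} concludes. The Supplementary Material contains remarks on the statement and the complete proofs.

\section{Problem Formulation}\label{sec:problem}
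We use the setting of \citet{zhou2024}.

\subsection{Anomaly Detection as Density Level Set Estimation}
Let $\mu$ be a known probability measure on $\X=[0,1]^d$. Normal data follow an unknown law $Q$ with $dQ=h\,d\mu$. Given $\rho>0$, the normal region is $\{h>\rho\}$, and the error of a function $f:\X\to\RR$ is
\[
S_{\mu,h,\rho}(f)=\mu\big(\{f>0\}\,\Delta\,\{h>\rho\}\big).
\]
We observe two independent i.i.d.\ samples: normal data $T=\{X_i\}_{i=1}^n$ from $Q$, and synthetic anomalies $T'=\{X_i'\}_{i=1}^{n'}$ from $\mu$. Write $n^*=\min\{n,n'\}$.

\subsection{The Associated Classification Problem}
Fix $s\in(0,1)$. With probability $s$ let $Y=1$ and $X\sim Q$; otherwise let $Y=-1$ and $X\sim\mu$. Then $X$ has law $P_\X=sQ+(1-s)\mu$, and $\eta=\mathrm P(Y=1\mid X=\cdot)=sh/(sh+1-s)$. We work with $\gamma=\eta-1/2$, which satisfies
\begin{equation}\label{eq:gamma}
2\gamma\,dP_\X=s\,dQ-(1-s)\,d\mu .
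\end{equation}
Set $\sign(0)=-1$ and $R(f)=\mathrm P(\sign f(X)\ne Y)$. The Bayes classifier is $f_c=\sign\gamma$, and conditioning on $X$ gives
\begin{equation}\label{eq:excess}
R(f)-R(f_c)=2\int_{\{\sign f\neq f_c\}}|\gamma|\,dP_\X .
\end{equation}
If $s=1/(1+\rho)$, then $\{f_c=1\}$ is the normal region.

\begin{assumption}[Tsybakov noise condition]\label{ass:noise}
There are $c_0>0$ and $q\in[0,\infty)$ such that $P_\X(|\gamma|\le t)\le c_0t^q$ for all $t>0$.
\end{assumption}

\begin{assumption}[H\"older smoothness]\label{ass:holder}
There are $\alpha,r>0$ such that, with $k=\lceil\alpha\rceil-1$, we have $\eta\in C^k(\X)$ and
\[
\sum_{|\beta|\le k}\Big(\|\partial^\beta\eta\|_\infty+\sup_{x\ne y}\frac{|\partial^\beta\eta(x)-\partial^\beta\eta(y)|}{|x-y|^{\alpha-k}}\Big)\le r .
\]
\end{assumption}
Here $|x-y|$ is the Euclidean distance and $\|\cdot\|_\infty$ is the supremum norm on $\X$.

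\section{The Method --- Empirical Risk Minimization over ReLU Networks}\label{sec:method}
Let $\sigma(u)=\max\{0,u\}$, applied to vectors coordinatewise. Denote by $\mathcal F(L,w,v)$ the set of functions
\[
x\mapsto a\cdot\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big)
\]
with at most $w$ units in each hidden layer, at most $v$ nonzero entries in the $W^{(i)}$ and $b^{(i)}$ together, and all parameters in $[-1,1]$.

\begin{definition}[Hypothesis Space]\label{def:H}
For an integer $N\ge1$, let $m=\lceil(1+\alpha/d)\log_2N\rceil$, $\tau=N^{-\alpha/d}$ and
\begin{gather*}
L^*=8+(m+5)\big(1+\lceil\log_2\max\{d,\alpha\}\rceil\big),\\
w^*=6(d+\lceil\alpha\rceil)N,\qquad v^*=141(d+\alpha+1)^{3+d}N(m+6).
\end{gather*}
With $\sigma_\tau(u)=\max\{-1,\min\{1,u/\tau\}\}$, the hypothesis space is
\[
\Ht=\{\sigma_\tau\circ f: f\in\mathcal F(L^*,w^*,v^*)\}.
\]
\end{definition}
This is the class analyzed by \citet{zhou2024}. Their notation puts the word ``span'' before it; Supplement~\ref{app:remarks} shows that this cannot mean the linear span.

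With the hinge loss $\phi(u)=\max\{0,1-u\}$, the estimator $\widehat f$ is any minimizer over $\Ht$ of
\[
\varepsilon_{T,T'}(f)=\frac sn\sum_{i=1}^n\phi(f(X_i))+\frac{1-s}{n'}\sum_{i=1}^{n'}\phi(-f(X_i')).
\]
A minimizer exists because the parameters range over a compact set.

\section{Theoretical Guarantee}\label{sec:theory}
The first result bounds the excess risk. We leave the logarithmic factor as a parameter $\Lambda$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:holder} hold, $n^*\ge3$, and $(\log n^*)^3\le\Lambda\le n^*$. In Definition~\ref{def:H} take
\[
N=\Big\lceil (n^*/\Lambda)^{\frac{d}{d+\alpha(q+2)}}\Big\rceil .
\]
For any $\delta\in(0,1)$, with probability at least $1-\delta$, every empirical risk minimizer $\widehat f$ satisfies
\begin{equation}\label{eq:main}
R(\sign\widehat f)-R(f_c)\le\widetilde C\log\Big(\frac4\delta\Big)\Big(\frac{\Lambda}{n^*}\Big)^{\frac{\alpha(q+1)}{d+\alpha(q+2)}},
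\end{equation}
where $\widetilde C$ depends only on $d,\alpha,r,q$ and $c_0$.
\end{theorem}

The proof is in Supplement~\ref{app:proof}. Theorem~1 of \citet{zhou2024} is the case
\[
\Lambda=(\log n^*)^3\log\max\{n,n'\},
\]
and their condition relating the two sample sizes is exactly $\Lambda\le n^*$. Their lower bound on $N$ is not needed. For $n^*\ge100$ one may also take $\Lambda=(\log n^*)^3$. This saves a logarithm and allows any number $n'\ge n$ of synthetic anomalies.

Their second theorem, on recovery of the normal region, follows as well (Supplement~\ref{app:level}).

\begin{theorem}\label{thm:level}
In the setting of Theorem~\ref{thm:main}, let $s=1/(1+\rho)$ and let $\epsilon_*$ be the right side of \eqref{eq:main}. With probability at least $1-\delta$,
\[
S_{\mu,h,\rho}(\sign\widehat f)\le\frac{c_0+1}{1-s}\,\epsilon_*^{\,q/(q+1)} .
\]
\end{theorem}

\section{Discussions}\label{sec:discussion}
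The original proof has seven lemmas of its own. It also imports an approximation theorem, a covering bound, Bernstein's inequality and a comparison theorem for the hinge loss. Ours has three lemmas, whose outside ingredients are Taylor's formula and Markov's inequality.

Lemma~\ref{lem:approx} takes the place of the approximation theorem. The usual construction builds a partition of unity from approximate products, multiplies each piece by a Taylor polynomial, and adds the results. Our network has neither a partition of unity nor a multiplication gate for each cell. It computes a fixed number of powers once, and all information about $\eta$ sits in one layer.

Lemma~\ref{lem:net} is the standard rounding argument, included for completeness.

Lemma~\ref{lem:estimation} does the work of the error decomposition, the variance bound, the four concentration lemmas and the comparison theorem. It uses the noise condition once, at one scale. The two samples need no separate treatment, because exponential moments of independent variables multiply whether or not their laws agree.

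\section{Related Works}\label{sec:related}
\subsection{Classification with the Hinge Loss}
The exponent in \eqref{eq:main} is the minimax exponent of \citet{audibert2007} for i.i.d.\ classification. The closest predecessor of \citet{zhou2024} is \citet{kim2021}, who obtain this exponent with $\Lambda=(\log n)^3$, in expectation and for one i.i.d.\ sample. They rely on a variance bound and a large deviation inequality under bracketing entropy. Both papers build a network that agrees with $f_c$ outside a strip, and we owe that idea to them.

\citet{zhang2025} treat compositional models through a general oracle inequality, again with a variance bound. \citet{yang2024} treat convolutional networks for $\alpha<(d+3)/2$. \citet{lau2025} extend the error decomposition of \citet{zhou2024} to three samples; their rate already involves only the smallest sample size, with the fourth power of its logarithm.

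Deriving fast rates from an exponential moment and a union bound is a known method; see \citet{vanerven2015} on the central condition and its relation to variance bounds. Lemma~\ref{lem:estimation} is an instance of this method. Its economy comes from checking the moment bound pointwise, against the network rather than against $f_c$.

\subsection{Approximation by Networks and by Maxima}
The squaring network below is due to \citet{yarotsky2017}. The rescaling that keeps its weights in $[-1,1]$ follows \citet{schmidt2020}, and Lemma~\ref{lem:net} follows his Lemma~5. He and \citet{petersen2018} also share one set of monomials among all Taylor polynomials. These constructions then localize each polynomial to its cell, as does the recent construction of \citet{nagler2026}, which gives sharper approximation rates than we need.

Representing a function as an envelope of simple functions goes back at least to \citet{mcshane1934}. Maxima of quadratics are used in max-plus methods \citep{fleming2000}, and by \citet{balazs2025} for functions that are Lipschitz or have a Lipschitz gradient. The polynomials in \eqref{eq:minorant} are a higher-order version of this device. We are not aware of an earlier use of them in the present problem.

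\section{Conclusion}\label{sec:conclusion}
The guarantee of \citet{zhou2024} rests on two properties of the hypothesis space: it contains a function equal to the Bayes classifier outside a thin strip, and it has a small net. Both can be checked by hand, and one exponential moment turns them into the excess risk bound.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Remarks on the Hypothesis Space}\label{app:remarks}
The proof in \citet{zhou2024} uses that the members of $\Ht$ take values in $[-1,1]$ and that $\Ht$ has finite covering numbers. It therefore concerns the set in Definition~\ref{def:H}, and not its linear span.

For the linear span the conclusion is false. Take $d=1$, $\mu$ uniform, $h(x)=2x$ and $s=1/2$, so that $R(f_c)=3/8$. The span contains the constants and the functions $\sigma(x-b)$ for $0\le b\le1$, hence all continuous piecewise linear functions. Almost surely, one of these equals $1$ at each $X_i$ and $-1$ outside arbitrarily small neighborhoods of the $X_i$ that miss $T'$. Its empirical risk is zero, while its risk is arbitrarily close to $1/2$.

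Two further conventions follow the text of that paper. We take $\sigma_\tau$ from its piecewise definition there, and the bound on all parameters includes the outer weight $a$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We construct a comparison network, count a net, bound the estimation error, and combine the three. Assumptions~\ref{ass:noise} and~\ref{ass:holder} are in force. All constants depend only on $d,\alpha,r,q,c_0$, and $C$ may change from line to line.

\subsection{Approximation of the Bayes Classifier}

\begin{lemma}\label{lem:approx}
There are constants $A,N_0>0$ such that, for $N\ge N_0$, some $g\in\Ht$ equals $f_c$ on $\{|\gamma|>A\tau\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $\zeta=N^{-1/d}$, so that $\tau=\zeta^\alpha$. Let $J\ge1$ be the least integer with $\kappa:=2^J\ge\alpha$. Then $\kappa\le2\max\{1,\alpha\}$.

\smallskip\noindent\emph{Step 1: polynomials below $\gamma$.}
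Divide $\X$ into $\lfloor1/\zeta\rfloor^d\le N$ equal cubes, and let $Z$ be the set of their centers. For $z\in Z$, let $\gamma_z$ be the Taylor polynomial of $\gamma$ at $z$ of degree $\lceil\alpha\rceil-1$. By Taylor's formula and $\alpha\le\kappa$,
\[
|\gamma(x)-\gamma_z(x)|\le r|x-z|^\alpha\le r\tau\big(1+|x-z|^\kappa/\zeta^\kappa\big).
\]
Hence
\begin{equation}\label{eq:minorant}
p_z(x):=\gamma_z(x)-r\tau\big(1+|x-z|^\kappa/\zeta^\kappa\big)
\end{equation}
lies below $\gamma$ on all of $\X$. Every $x$ is within $\sqrt d\,\zeta$ of some $z$, so
\begin{equation}\label{eq:max}
\gamma-C\tau\le\max_{z\in Z}p_z\le\gamma .
\end{equation}
As $\kappa$ is even, $p_z$ is a polynomial of degree at most $\kappa$. Its coefficients are bounded by $C\tau\zeta^{-\kappa}$, since $\tau\zeta^{-\kappa}\ge1$. Expand each monomial by the polarization identity
\[
y_1\cdots y_\kappa=\frac{\kappa^\kappa}{\kappa!}\sum_{I\subseteq\{1,\dots,\kappa\}}(-1)^{\kappa-|I|}\Big(\frac1\kappa\sum_{j\in I}y_j\Big)^\kappa,
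\qquad y_j\in\{1,x_1,\dots,x_d\}.
\]
This gives affine maps $\psi_1,\dots,\psi_K:\X\to[0,1]$, depending only on $d$ and $\kappa$, such that
\[
p_z=\sum_{i=1}^Kc_{z,i}\,\psi_i^\kappa,\qquad|c_{z,i}|\le C\tau\zeta^{-\kappa}.
\]

\smallskip\noindent\emph{Step 2: the powers $\psi_i^\kappa$.}
On $[0,1]$, the tent map $\chi(u)=2\min\{u,1-u\}$ and $\omega(u)=u-u^2$ satisfy $4\omega=\chi+\omega\circ\chi$. Let $\chi_j=4^{-j}\chi^{\circ j}$, with $\chi_0(u)=u$, and $S_j=\chi_0-\chi_1-\dots-\chi_j$. Iterating the identity gives $S_j(u)=u^2+4^{-j}\omega(\chi^{\circ j}(u))$. Thus $u^2\le S_j(u)\le\min\{u,\,u^2+4^{-j}\}$. The recursion
\[
\chi_j=\tfrac12\sigma(\chi_{j-1})-\sigma(\chi_{j-1}-2\cdot4^{-j}),\qquad S_j=\sigma(S_{j-1})-\chi_j
\]
computes $S_\ell$ with $\ell$ layers of three units. Take $\ell=\lceil\frac\kappa{2d}\log_2N\rceil$ and $F_i=S_\ell^{\circ J}\circ\psi_i$. The coefficients of $\psi_i$ lie in $[0,1]$, so $F_i$ is a network with $J\ell$ layers of three units and all parameters in $[-1,1]$. Squaring is $2$-Lipschitz on $[0,1]$, whence
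\[
\|F_i-\psi_i^\kappa\|_\infty\le(2^J-1)4^{-\ell}\le\kappa\zeta^\kappa .
\]
So $\sum_ic_{z,i}F_i$ is within $C_1\tau$ of $p_z$, for a constant $C_1$. By \eqref{eq:max}, the functions $\widetilde p_z=\sum_ic_{z,i}F_i-C_1\tau$ satisfy $\gamma-C_2\tau\le\max_z\widetilde p_z\le\gamma$ for a constant $C_2$.

\smallskip\noindent\emph{Step 3: testing for a positive value.}
Let $A=C_2+1$ and
\[
U=\sum_{z\in Z}\sigma(\zeta^\kappa\widetilde p_z).
\]
Then $U=0$ where $\gamma\le0$, and $U\ge\zeta^{\kappa+\alpha}$ where $\gamma>A\tau$. The summands form one more layer on top of the $F_i$. Its parameters are bounded by $C\tau$, which is at most $1$ for large $N$.

It remains to amplify $U$. From $\kappa\le2\max\{1,\alpha\}$ we get $J\le1+\lceil\log_2\max\{d,\alpha\}\rceil$, and the number of unused layers is
\[
L':=L^*-J\ell-1\ \ge\ J(m+1-\ell)\ \ge\ \frac{\min\{1,\alpha\}}d\log_2N .
\]
Hence a constant integer $B$ satisfies $B^{L'}\zeta^{\kappa+\alpha}\ge2$ for all $N\ge2$. Put $B$ units in each unused layer, each summing all units of the preceding layer. The units of the last layer then add up to $B^{L'}U$. With one extra unit $\sigma(1)$ in that layer, the network outputs $B^{L'}U-1$. This equals $-1$ where $\gamma\le0$, and is at least $1$ where $\gamma>A\tau$.

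The network has depth $L^*$, width at most $\max\{3K,N,B+1\}$, and at most $C(N+m)$ nonzero parameters. Since $w^*\ge N$ and $v^*\ge Nm$, it belongs to $\mathcal F(L^*,w^*,v^*)$ for large $N$. Take $g=\sigma_\tau(B^{L'}U-1)$.
\end{proof}

\subsection{Covering Number of the Hypothesis Space}
An $\epsilon$-net of $\Ht$ is a subset that comes within $\epsilon$ of every member in $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:net}
For $N\ge2$, the class $\Ht$ has a $\tau^{q+1}$-net of size $M$ with $\log M\le CN(\log N)^3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Pad all hidden layers to width $w^*$, and write $w=w^*+1$ and $L=L^*+1$. The values in layer $i$ are bounded by $w^i$. If each parameter moves by at most $\theta$ within $[-1,1]$, the largest change $e_i$ in layer $i$ obeys $e_i\le we_{i-1}+\theta w^i$, with $e_0=0$. So the output moves by at most $Lw^L\theta$.

Round each parameter toward zero to a multiple of $\theta=\tau^{q+2}/(Lw^L)$. The network stays in $\mathcal F(L^*,w^*,v^*)$, and its composition with $\sigma_\tau$ moves by at most $\tau^{q+1}$. A rounded network is described by at most $v^*+w^*$ pairs of a position and a value. There are at most $Lw^2$ positions and $3/\theta$ values, including zero. Therefore
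\[
\log M\le(v^*+w^*)\log(3Lw^2/\theta)\le CN\log N\cdot(\log N)^2.\qedhere
\]
\end{proof}

\subsection{Upper Bound of the Estimation Error}

\begin{lemma}\label{lem:estimation}
Let $0<t\le1$ and $0<\delta<1$. Suppose a fixed $g\in\Ht$ equals $f_c$ on $\{|\gamma|>t\}$, and $\Ht$ has an $\epsilon$-net of size $M$. With probability at least $1-\delta$, every empirical risk minimizer $\widehat f$ satisfies
\[
R(\widehat f)-R(f_c)\le16c_0t^{q+1}+3\epsilon+\frac{4\log(M/\delta)}{n^*t}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
Fix $f\in\Ht$ and put $u=f-g$, so that $|u|\le2$. The hinge loss is affine on $[-1,1]$, hence
\[
D(f):=\varepsilon_{T,T'}(g)-\varepsilon_{T,T'}(f)=\frac sn\sum_{i=1}^nu(X_i)-\frac{1-s}{n'}\sum_{i=1}^{n'}u(X_i').
\]
Let $\lambda=n^*t/2$. Then $\lambda D(f)$ is a sum of $n+n'$ independent terms $\xi$ with $|\xi|\le1$. Each satisfies $\log\E e^\xi\le\E\xi+\E\xi^2$, because $e^\xi\le1+\xi+\xi^2$. Summing and using \eqref{eq:gamma},\footnote{If $T$ and $T'$ are allowed to depend on each other, the Cauchy--Schwarz inequality bounds $\log\E e^{\lambda D(f)/2}$ by half the right side of \eqref{eq:mgf}. Only the final constant changes.}
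\begin{equation}\label{eq:mgf}
\log\E e^{\lambda D(f)}\le\lambda\int2u\gamma\,dP_\X+\frac{\lambda^2}{n^*}\int u^2\,dP_\X\le\lambda\int\big(2u\gamma+t|u|\big)\,dP_\X .
\end{equation}
The key step is the pointwise inequality
\begin{equation}\label{eq:pointwise}
2u\gamma+t|u|+|f-f_c|\,|\gamma|\le8t\,\mathbf 1\{|\gamma|\le t\}.
\end{equation}
Where $|\gamma|\le t$, the three terms are at most $4t$, $2t$ and $2t$. Elsewhere $u=f-f_c$ and $u\gamma=-|u||\gamma|$, so the left side equals $|u|(t-|\gamma|)\le0$.

Write $\mathcal E(f)=\int|f-f_c|\,|\gamma|\,dP_\X$. By \eqref{eq:mgf}, \eqref{eq:pointwise} and Assumption~\ref{ass:noise},
\[
\E\exp\big(\lambda(D(f)+\mathcal E(f))\big)\le\exp\big(8\lambda c_0t^{q+1}\big).
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $f$ in the net satisfies
\[
D(f)+\mathcal E(f)\le8c_0t^{q+1}+\lambda^{-1}\log(M/\delta).
\]
The left side is $\frac32$-Lipschitz in $f$ for $\|\cdot\|_\infty$, so the bound holds on all of $\Ht$ after adding $\frac32\epsilon$. A minimizer has $D(\widehat f)\ge0$. Finally, $|\widehat f-f_c|\ge1$ wherever $\sign\widehat f\ne f_c$, so \eqref{eq:excess} gives $R(\widehat f)-R(f_c)\le2\mathcal E(\widehat f)$.
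\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $N$ gives $\tau\le(\Lambda/n^*)^{\alpha/(d+\alpha(q+2))}$. It therefore suffices to bound the excess risk by $C\log(4/\delta)\,\tau^{q+1}$. Enlarge $N_0$ so that $N\ge N_0$ implies $N\ge2$ and $A\tau\le1$. For $N<N_0$ the bound holds because the excess risk is at most $1$.

For $N\ge N_0$, Lemmas~\ref{lem:approx} and~\ref{lem:net} allow us to apply Lemma~\ref{lem:estimation} with $t=A\tau$ and $\epsilon=\tau^{q+1}$. With probability at least $1-\delta$,
\[
R(\widehat f)-R(f_c)\le C\log\Big(\frac4\delta\Big)\Big(\tau^{q+1}+\frac{N(\log N)^3}{n^*\tau}\Big).
\]
Since $\Lambda\ge1$, we have $N\le n^*$ and thus $(\log N)^3\le\Lambda$. Since $n^*/\Lambda\ge1$, the ceiling in the definition of $N$ costs at most a factor $2$, so
\[
N\tau^{-(q+2)}=N^{\frac{d+\alpha(q+2)}d}\le Cn^*/\Lambda .
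\]
Together these give $N(\log N)^3/(n^*\tau)\le C\tau^{q+1}$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:level}}\label{app:level}
This is the comparison of \citet{steinwart2005}, which can be checked directly.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Work on the event of Theorem~\ref{thm:main}, and let $G=\{\sign\widehat f\ne f_c\}=\{\widehat f>0\}\,\Delta\,\{h>\rho\}$. Split $G$ according to whether $|\gamma|\le t$. Assumption~\ref{ass:noise} and \eqref{eq:excess} give, for every $t>0$,
\[
(1-s)\mu(G)\le P_\X(G)\le c_0t^q+\frac{\epsilon_*}{2t}.
\]
Take $t=\epsilon_*^{1/(q+1)}$.
\end{proof}

\end{document}
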